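# Hierarchical Approximation Schemes for Three-Phase OPF in Radial and Homogeneous Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical gradient algorithms for three-phase AC optimal power flow (OPF) rely on a radial topology and have only local guarantees on the nonlinear model. We ask when a global guarantee is possible. We consider constant-power devices with arbitrary compact operating sets and separable costs, in $N$-bus networks whose worst-case linearized voltage deviation is at most $\delta\le1/5$. The task is to find a dispatch that meets every voltage limit under the exact power flow, and costs no more than any dispatch that meets the limits with margin $\varepsilon$.

On radial networks, and at any fixed treewidth, two passes through a hierarchy achieve this in $O(N\log N)+N\,\mathrm{poly}(\delta/\varepsilon)$ operations. Our main result goes beyond bounded treewidth. Suppose all lines are of one type, with polynomially related lengths. Then the task takes quasi-polynomial time for fixed $\delta/\varepsilon$ on every planar network, and more generally whenever a fixed apex graph is excluded as a minor.

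Neither the topological condition nor the common line type can be dropped. Without either one, the task is NP-hard for fixed $\delta\le1/10$ and $\varepsilon=\delta^2/20$, while linearization already achieves $\varepsilon=8\delta^2$ for convex devices and costs.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal N$ | Set of the $N$ buses other than the slack bus $0$ |
| $V,\ J,\ s$ | Complex voltages, injected currents and injected powers |
| $Y,\ Z$ | Admittance matrix without the slack bus, and its inverse |
| $\mathcal Y,\ f,\ c$ | Operating set, cost and vector of device ratings |
| $\delta,\ \varepsilon$ | Loading bound and voltage tolerance |
| $G,\ \chi$ | Inverse grounded Laplacian, and ratio of longest to shortest line |
| $r$ | Rank of a blocked form |

## I. Introduction

Optimal power flow chooses the cheapest device setpoints that keep a network within its limits. In a distribution network the devices are numerous, the phases are unbalanced and coupled, and the power flow equations are nonconvex. An operator would like a method that is safe under the exact equations, competitive with the global optimum, and fast on large networks.

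Existing methods deliver parts of this. Linearization is fast but has a second-order voltage error. Semidefinite relaxation [3] is globally optimal when exact, but the known multiphase exactness conditions are restrictive [4]. Deciding AC feasibility is NP-hard on trees [5] and strongly NP-hard in general [6].

The closest earlier results are the approximation schemes of Bienstock and Muñoz [7] for bounded treewidth and of Dvijotham *et al.* [8] for single-phase trees. Both allow a small residual in every network equation. These residuals can add up along a feeder, so a guarantee on actual voltages requires a precision that grows with $N$. The cost of [7] is also exponential in the treewidth, which is $\Theta(\sqrt N)$ for a street grid.

Our starting point is the work of Liang, Zhou and Zhao [1], which builds on [2]. They use a blocked structure of approximate voltage sensitivities in radial networks to run a primal-dual method hierarchically. Their analysis concerns a neighborhood of a KKT point. They list global suboptimality bounds and the choice of clusters as future work.

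We show that a blocked structure suffices for global optimization, once clusters exchange small cost tables in place of gradients. We then show that the structure does not depend on radiality. With a common line type, a bound on voltage drop forces every bus to have an electrically short path to the substation. In a planar network, this gives separators along which every voltage profile takes essentially only polylogarithmically many values.

For the model of Section II, with $\delta\le1/5$, the contributions are:

- **Radial networks.** We compute an exactly safe dispatch, no costlier than any dispatch with margin $\varepsilon$, in $O(N\log N)+N\,\mathrm{poly}(\delta/\varepsilon)$ operations. This holds at any fixed treewidth and for mixed line types (Theorem 2).
- **Planar networks.** With a common line type and polynomially related lengths, planar and apex-minor-free networks have an approximate blocked structure of polylogarithmic rank for fixed $\delta/\varepsilon$ (Theorem 1). The same guarantee then takes quasi-polynomial time (Theorem 3).
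- **Matching hardness.** Tolerance $\delta^2/20$ is NP-hard, for $\delta\le1/10$, in every other minor-closed family. It is also NP-hard in planar networks with mixed line types (Theorem 4 and Corollary 1).

We know of no published scheme with this guarantee for general devices on a class of unbounded treewidth. These are complexity results. The exponents are large, and we do not claim practical speed.

Section II gives the model. Section III establishes the blocked structure, and Section IV turns it into an algorithm. Section V gives the hardness results, and Section VI concludes.

## II. Modeling and Baseline Algorithm

### A. Power Flow Model and OPF Formulation

The network is a connected simple graph on $\mathcal N\cup\{0\}$, with $N\ge2$. Each bus and line carries a subset of the phases $a,b,c$. Each phase of each bus is connected to the slack bus by lines carrying that phase. Line impedance matrices are complex symmetric with positive definite real part. As in [1], devices are wye-connected with constant power, and there are no shunts.

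The slack voltage is $(1,e^{-\mathbf i2\pi/3},e^{\mathbf i2\pi/3})$. We divide every voltage and current by the slack phasor of its phase. Then $J=Y(V-\mathbf 1)$ with $Y+Y^H\succ0$, so all principal submatrices of $Y$ and of $Z=Y^{-1}$ are invertible. The exact power flow equation is
$$V=\mathbf 1+Z\,\overline{(s/V)}.\tag{1}$$
Divisions, moduli and inequalities act entrywise. A subscript that is a bus, or a set of buses, selects all of its phases.

The injection $s_j^\phi$ lies in a nonempty compact set $\mathcal Y_j^\phi$ contained in the disc of radius $c_j^\phi$. It has a continuous cost $f_j^\phi$. Neither the set nor the cost needs to be convex, so on/off loads are allowed. Write $\mathcal Y=\prod\mathcal Y_j^\phi$ and $f=\sum f_j^\phi$.

**Assumption 1.** A number $\delta>0$ is given with $\big\||Z|c\big\|_\infty\le\delta\le1/5$.

This is a standard type of solvability condition, and the next lemma is the usual contraction argument [9].

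**Lemma 1.** Under Assumption 1, equation (1) has a unique solution $V(s)$ in $\mathbb D=\{U:\|U-\mathbf 1\|_\infty\le1/3\}$ for each $s\in\mathcal Y$. It satisfies $\|V(s)-\mathbf 1\|_\infty\le3\delta/2$ and
$$\|U-V(s)\|_\infty\le2\big\|U-\mathbf 1-Z\overline{(s/U)}\big\|_\infty\quad\text{for all }U\in\mathbb D.\tag{2}$$

*Proof.* On $\mathbb D$, the right side of (1) stays within $3\delta/2\le0.3$ of $\mathbf 1$ and has Lipschitz constant at most $9\delta/4<1/2$. ∎

The OPF problem is
$$\min_{s\in\mathcal Y}f(s)\quad\text{s.t.}\quad V^{\min}\le|V(s)|\le V^{\max}.\tag{3}$$
A dispatch $s\in\mathcal Y$ has *margin* $\varepsilon$ if $V^{\min}+\varepsilon\le|V(s)|\le V^{\max}-\varepsilon$.

**Definition 1.** An algorithm *solves (3) to tolerance* $\varepsilon$ if it always does one of the following:

- It returns a feasible point of (3) whose cost is at most that of every dispatch with margin $\varepsilon$.
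- It reports correctly that no dispatch has margin $\varepsilon$.

No equation or limit is violated by the output. Running such an algorithm with limits widened by $\varepsilon$ also gives a lower bound on the optimum of (3). This bounds the suboptimality of any feasible point found by a local method.

Running times count arithmetic operations, comparisons and roundings. Minimizing one $f_j^\phi$ over the part of $\mathcal Y_j^\phi$ in a given square counts as one operation. For the boxes and quadratic costs of [1], this minimization has a closed form.

### B. Linearized Algorithm

By Lemma 1, $|V(s)-\mathbf 1-Z\bar s|\le9\delta^2/4$ and $0\le|V(s)|-\operatorname{Re}V(s)\le27\delta^2/16$. Hence the linear prediction $\mathbf 1+\operatorname{Re}(Z\bar s)$ is within $4\delta^2$ of $|V(s)|$.

Imposing the limits on this prediction, tightened by $4\delta^2$, therefore solves (3) to tolerance $8\delta^2$. This is a convex program when the devices and costs are convex. The question is on which networks the order $\delta^2$ can be beaten.

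## III. Blocked Structure in Three-Phase Networks

### A. Exact Blocked Structure

A *hierarchy* is a binary tree of bus sets, called *clusters*. Its root is $\mathcal N$, its leaves are the single buses, and the two children of a cluster partition it.

**Definition 2.** A *blocked form of rank* $r$ for a matrix $T$ consists of a hierarchy and the following matrices. Each cluster $C$ has a matrix $P_C$ with $r$ rows and a matrix $H_C$ with $r$ columns. Each child $A$ of $C$, with sibling $B$, has $r\times r$ matrices $E_A,F_A,K_A$ such that
$$(P_C)_{\cdot A}=E_AP_A,\qquad(H_C)_{A\cdot}=H_AF_A,\qquad T_{AB}=H_AK_AP_B.\tag{4}$$

This is the hierarchically semiseparable format of [10]. The $r$ numbers $P_CJ_C$ summarize the effect of $C$ on the other buses. The effect of the other buses on $C$ has the form $H_Cy$.

We choose clusters by a standard balanced dissection (compare [18]). Let $\partial R$ denote the vertices outside $R$ that have a neighbor in $R$.

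**Lemma 2.** A graph with $n$ vertices and treewidth at most $w\ge1$ can be divided recursively into *regions*, starting from the whole vertex set, as follows.

1. Each region $R$ has a separator $S_R\subseteq R$, with $|S_R|+|\partial R|=O(w)$.
2. The child regions of $R$ are the components of $R\setminus S_R$, and each has size at most $|R|/2$.

Call the child regions and the vertices of $S_R$ the *items* of $R$. There is a hierarchy that splits each region into its items, in which cluster sizes fall by a factor of at least $3/2$ every two steps. The construction takes $2^{O(w)}n\log(2n)$ operations.

**Lemma 3.** For fixed treewidth $w$, the matrix $Z$ has a blocked form of rank $O(w)$ over the hierarchy of Lemma 2. It can be computed in $O(N\log N)$ operations.

*Proof of Lemmas 2 and 3.* See Appendix A. ∎

### B. Approximate Blocked Structure

Lemma 3 is of no use on a square grid, whose balanced separators have $\Omega(\sqrt N)$ buses. Low-rank approximations of elliptic Green's functions are known in Euclidean domains [11]. We need one for arbitrary weighted planar graphs and arbitrary device placement, with the error controlled at every bus.

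**Assumption 2 (common line type).** All lines carry the same phases, and line $(i,j)$ has impedance $z/g_{ij}$ for a common matrix $z$ and a scalar $g_{ij}>0$.

Mutual coupling and unbalanced injections remain unrestricted. Put $\chi=\max g_{ij}/\min g_{ij}$. Let $G$ be the inverse of the Laplacian with weights $g_{ij}$, after deleting the slack row and column, and put $G_{0k}=0$. The matrix $G$ is symmetric and nonnegative. We have $Z=G\otimes\hat z$, where $|\hat z|=|z|$.

Define
$$b_k=\max_\phi\sum_\psi|z^{\phi\psi}|c_k^\psi,\qquad d(i,j)=\sum_{k\in\mathcal N}|G_{ik}-G_{jk}|\,b_k.\tag{5}$$
Assumption 1 gives $Gb\le3\delta\mathbf 1$. The pseudometric $d$ bounds the voltage difference between two buses under all currents $|J|\le c$ at once.

**Lemma 4.** In any connected weighted graph, let $b\ge0$ satisfy $Gb\le\Delta\mathbf 1$ with $\Delta>0$. Then every bus has a path to the slack bus of $d$-length at most $3\Delta\ln(3N\chi)$.

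*Proof.* See Appendix B. ∎

The worst-case currents may be different on each line of the path, yet the total loses only a logarithmic factor. The lemma is related to the localization of electrical flows [12]. Its proof uses entropy to control gradients, an idea familiar from [13].

An *apex graph* is one that becomes planar after deleting one vertex. Planar graphs exclude the apex graph $K_5$ as a minor, and graphs of bounded genus exclude some $K_{3,n}$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and the network, including its slack bus, excludes a fixed apex graph as a minor. For every $0<\theta\le\delta$, there is a matrix $T$ with
$$\big\||T-Z|c\big\|_\infty\le\theta\tag{6}$$
that has a blocked form of rank $r=O\big((\delta/\theta)\log^3(N\chi)\big)$ over a hierarchy of depth $O(\log N)$. It can be computed in $2^{O(r)}N^{O(1)}$ operations.

*Proof.* See Appendix C. ∎

The proof contracts electrically short pieces of a shortest-path tree. It then uses the link between radius and treewidth that underlies planar approximation schemes [14]–[17].

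## IV. Global Hierarchical OPF Algorithm

### A. Two-Pass Algorithm

Fix $0<\varepsilon\le\delta$, and set $\theta=\varepsilon/40$ and $\beta=\theta/(6\delta)$. Suppose $T$ satisfies (6), and we are given its diagonal blocks $T_{jj}$ and a blocked form of rank $r$.

*Labels.* For each phase of each bus we make two lists.

- **Powers.** Cover the disc of radius $c_j^\phi$ by $O((\delta/\theta)^2)$ squares of diameter at most $\theta c_j^\phi/\delta$. List a cheapest point of $\mathcal Y_j^\phi$ in each square that meets it.
- **Voltages.** List the points $U$ of the grid $\theta(\mathbb Z+\mathbf i\mathbb Z)$ with $|U-1|\le1.6\delta$ that satisfy the local limits with margin $\varepsilon/2$.

A *label* $(s_j,U_j)$ of bus $j$ picks one power and one voltage for each phase. Its current is $J_j=\overline{(s_j/U_j)}$. Every labeling of the network has currents in the box
$$\mathcal B=\{J:\ |\operatorname{Re}J|\le\tfrac32c,\ |\operatorname{Im}J|\le\tfrac32c\}.$$
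By (6), $\big\||T||J|\big\|_\infty\le3\delta$ on $\mathcal B$. Put $Q_C=\{P_CJ_C:J\in\mathcal B\}$.

*Rounding.* Choose precisions $\eta_C>0$ such that
$$\sum_{C\ni j}\eta_C\le\beta\quad\text{for every bus }j.\tag{7}$$

**Lemma 5.** In $|C|\,r^{O(1)}$ operations one can construct maps $[\cdot]_C$ on $2Q_C$ and $\langle\cdot\rangle_C$ on $\{y:\|H_Cy\|_\infty\le4\delta\}$ such that
$$x-[x]_C\in\eta_CQ_C,\qquad\|H_C(y-\langle y\rangle_C)\|_\infty\le3\delta\eta_C.$$
Each map takes at most $M_C=(18r/\eta_C)^{2r}$ values and can be evaluated in $r^{O(1)}$ operations.

*Proof.* See Appendix D. ∎

Rounding $x$ thus has the same effect as perturbing each current in $C$ by a small fraction of its own rating. This is why errors do not grow with the number of clusters.

*Messages.* A labeling determines outgoing messages $x_C$ and incoming messages $y_C$. For a cluster $C$ with children $A$ and $B$, they are
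$$x_{\{j\}}=[P_{\{j\}}J_j]_{\{j\}},\qquad x_C=[E_Ax_A+E_Bx_B]_C,\tag{8}$$
$$y_{\mathcal N}=0,\qquad y_A=\langle F_Ay_C+K_Ax_B\rangle_A,\tag{9}$$
and symmetrically for $y_B$. Bus $j$ *accepts* if
$$\|U_j-\mathbf 1-T_{jj}J_j-H_{\{j\}}y_{\{j\}}\|_\infty\le6\theta.\tag{10}$$

Each cluster keeps a cost table $W_C(x,y)$, indexed by the values of its two rounding maps. Missing entries equal $+\infty$.

**Algorithm 1: Global hierarchical OPF**

1. Each bus $j$ sets $W_{\{j\}}(x,y)$ to the least cost of a label that sends $x$ and accepts $y$.
2. From the leaves upward, each cluster computes
$$W_C(x,y)=\min\{W_A(x_A,y_A)+W_B(x_B,y_B)\}.$$
The minimum is over the pairs $(x_A,x_B)$ for which (8) gives $x$. The values $y_A,y_B$ are given by (9) with $y_C=y$.
3. The root minimizes $W_{\mathcal N}(x,0)$ over $x$. If the minimum is infinite, it reports that no dispatch has margin $\varepsilon$.
4. Otherwise the minimizing choices are passed downward, and each bus outputs the power in its label.

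### B. Optimality and Complexity Analysis

**Lemma 6.** Under Assumption 1, (6) and (7), Algorithm 1 solves (3) to tolerance $\varepsilon$. A cluster $C$ with children $A,B$ uses $M_AM_BM_C\,r^{O(1)}$ operations. A bus $j$ uses $M_{\{j\}}\,O((\delta/\varepsilon)^{12})\,r^{O(1)}$ operations.

*Proof.* See Appendix D. ∎

**Theorem 2.** Under Assumption 1, on networks of fixed treewidth $w$, problem (3) can be solved to any tolerance $\varepsilon\le\delta$ in
$$O\big(N\log N+N(\delta/\varepsilon)^{O(w)}\big)$$
operations. The constants depend only on $w$. Radial networks are the case $w=1$.

*Proof.* Take $T=Z$ with the form of Lemma 3. Put $\ell(C)=1+\lfloor\log_2|C|\rfloor$ and $\eta_C=\beta/(8\ell(C)^2)$.

Four steps down the hierarchy multiply the size by at most $4/9$. So each bus belongs to at most four clusters with any given value $\ell$. This gives (7), and it shows that there are at most $8N2^{-\ell}$ clusters with that value.

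The rounding maps take $O(N\log N)$ operations to construct. By Lemma 6, the tables take
$$\sum_{\ell\ge1}8N2^{-\ell}\,O(w\ell^2\delta/\varepsilon)^{O(w)}=O\big(N(\delta/\varepsilon)^{O(w)}\big).\qquad∎$$

**Remark 1.** In the setting of Theorem 2, suppose one device changes its cost or operating set within its rating. Only the $O(\log N)$ tables above it change. They are restored in $O((\delta/\varepsilon)\log N)^{O(w)}$ operations, however large the change is.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and the network is planar or excludes a fixed apex graph as a minor. Then (3) can be solved to any tolerance $\varepsilon\le\delta$ in $2^{O(r\log r)}$ operations, where
$$r=(\delta/\varepsilon)\log_2^3(2N\chi).$$
This is quasi-polynomial in $N$ when $\chi=N^{O(1)}$ and $\delta/\varepsilon=(\log N)^{O(1)}$.

*Proof.* Apply Theorem 1 with $\theta=\varepsilon/40$, which gives rank $O(r)$. Let every $\eta_C$ equal $\beta$ divided by the number of levels. Then (7) holds and $1/\eta_C=O(r)$, so $M_C=2^{O(r\log r)}$. Lemma 6 gives the result, since this bound absorbs polynomial factors in $N$. ∎

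For rational boxes, quadratic costs and network data, Theorem 3 also holds for bit operations. After rounding $b$ up to rationals, which changes only constants, every number comes from the data by a bounded number of matrix operations and grid roundings.

## V. Hardness Results

Both the topological condition and Assumption 2 are needed in Theorem 3.

**Theorem 4.** Fix a rational $\delta\in(0,1/10]$. Solving (3) to tolerance $\delta^2/20$ under Assumption 1 is NP-hard, even with box operating sets and strongly convex quadratic costs, in each of these cases:

- (a) Assumption 2 holds, $\chi=N^{O(1)}$, and deleting the slack bus leaves a planar graph.
- (b) The whole network is planar, but line types may differ.

*Proof.* See Appendix E. ∎

In both cases, unless P = NP, no polynomial-time method improves the worst-case tolerance of Section II-B by more than a constant factor. Case (b) comes from mutual coupling: two phases can follow different routes and interact where they cross. The lines used there are strongly asymmetric, so mildly mixed line types are not ruled out.

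**Corollary 1.** Let $\mathcal F$ be a minor-closed family of graphs. Consider networks in $\mathcal F$ that satisfy Assumptions 1 and 2 with $\chi=N^{O(1)}$.

1. If $\mathcal F$ omits some apex graph, then (3) is solvable in quasi-polynomial time for every fixed $\delta/\varepsilon$.
2. Otherwise, tolerance $\delta^2/20$ is NP-hard for every fixed rational $\delta\in(0,1/10]$.

*Proof.* In the first case every member of $\mathcal F$ excludes the omitted graph as a minor, so Theorem 3 applies. In the second case $\mathcal F$ contains the networks of Theorem 4(a). ∎

## VI. Conclusion

The blocked structure behind hierarchical gradient methods supports global optimization with exact voltage safety, up to an arbitrarily small margin. Under a standard loading condition, the cost at fixed $\delta/\varepsilon$ is near-linear on radial networks. With a common line type and polynomially related lengths, it is quasi-polynomial on planar networks. Among minor-closed families, exclusion of an apex graph separates these cases from the NP-hard ones.

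It remains open whether the planar scheme can be made polynomial, and how much variation in line type it can tolerate. We have not treated line flow limits or constraints that couple time periods.

## Appendix A: Proof of Lemmas 2 and 3

*Lemma 2.* We use two known facts. A tree decomposition with bags of size at most $\kappa=2w+2$ can be found in time $2^{O(w)}$ times the number of vertices [19]. For any vertex set $X$, some bag has the property that each component left after its removal contains at most $|X|/2$ vertices of $X$.

Suppose $|\partial R|\le4\kappa$, as holds at the root. Consider the graph on $R\cup\partial R$ formed by the edges with an end in $R$. Take such a bag $B_1$ for $X=R$ and such a bag $B_2$ for $X=\partial R$. Put $S_R=(B_1\cup B_2)\cap R$.

A component $R'$ of $R\setminus S_R$ avoids $B_1$, so $|R'|\le|R|/2$. Its neighbors outside $B_1\cup B_2$ lie in $\partial R$, and they all lie in one component left by $B_2$. Hence $|\partial R'|\le2\kappa+|\partial R|/2\le4\kappa$.

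Split a cluster consisting of two or more items as follows. If some item holds at least a third of the vertices, separate it from the rest. Otherwise collect items until they first hold a third. Each child is then a single item, or has at most $2/3$ of the vertices.

All items of a region with $|R|\ge2$ have size at most $|R|/2$. So the first split of a region always reduces the size to at most $2/3$, which proves the two-step bound. The work is linear in the size of each region or cluster, up to the factor $2^{O(w)}$.

*Lemma 3.* Apply Lemma 2 to the network without its slack bus. For a bus set $X$, block inversion gives
$$Z-Z_{\cdot X}Z_{XX}^{-1}Z_{X\cdot}=(Y_{\mathcal N\setminus X,\,\mathcal N\setminus X})^{-1},\tag{11}$$
where the right side is padded with zeros. Thus $Z_{jk}=Z_{jX}Z_{XX}^{-1}Z_{Xk}$ unless $j$ and $k$ lie in the same component of $\mathcal N\setminus X$.

Let $A$ be a cluster created while splitting region $R$, and put $X=S_R\cup\partial R$. Define
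$$P_A=Z_{XA},\qquad H_A=Z_{AX},\qquad K_A=Z_{XX}^{-1}.$$
No component of $\mathcal N\setminus X$ meets both $A$ and its sibling, so the third identity in (4) holds. The first two hold with the following choices.

- If the parent of $A$ is not $R$, take $E_A=F_A=I$.
- If the parent is $R\ne\mathcal N$, let $X'$ be the set used to define $P_R$. It is disjoint from $R$. By (11), we may take $E_A=Z_{X'X}Z_{XX}^{-1}$ and $F_A=Z_{XX}^{-1}Z_{XX'}$.
- If the parent is the root, take $P_{\mathcal N}$, $H_{\mathcal N}$, $E_A$ and $F_A$ to be zero.

Padding with zeros gives a common rank $O(w)$.

It remains to compute, for each region, the rows and columns $X$ of $Z$ restricted to $R\cup\partial R$. These include all diagonal blocks, since every bus lies in some separator. We work from the root downward.

By (11) applied to $\partial R$, the restricted matrix is $Y_{RR}^{-1}$, padded with zeros, plus a term determined by the rows and columns $\partial R$. Those are known from the parent region. So we need $O(w)$ linear solves with $Y_{RR}$ and its transpose. For fixed $w$, elimination along a tree decomposition does this in $O(|R|)$ operations. No pivoting is needed, because all principal submatrices are invertible. The total is $O(N\log N)$. ∎

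## Appendix B: Proof of Lemma 4

Fix a bus $x$, and put $u_j=G_{jx}$. The currents $I_{ij}=g_{ij}|u_i-u_j|$, directed toward lower potential, form an acyclic unit flow from $x$ to $0$. Decomposing it gives a random path along which $u$ decreases, and which uses line $(i,j)$ with probability $I_{ij}$. We bound the expected $d$-length of this path.

*Step 1: an entropy bound.* Define
$$m_{jk}=1+\frac N\Delta G_{jk}b_k,\qquad\Theta_j=\sum_{k\in\mathcal N}(m_{jk}\ln m_{jk}-m_{jk}).$$
Then $1\le m_{jk}\le N+1$ and $\sum_km_{jk}\le2N$. Also $\Theta_j\ge\Theta_0$, because $t\ln t-t$ increases for $t\ge1$.

This function has second derivative $1/t$. Taylor's theorem and the Cauchy–Schwarz inequality give
$$\begin{aligned}\Theta_i-\Theta_j&\ge\sum_k(m_{ik}-m_{jk})\ln m_{jk}+\sum_k\frac{(m_{ik}-m_{jk})^2}{2(m_{ik}+m_{jk})}\\&\ge\sum_k(m_{ik}-m_{jk})\ln m_{jk}+\frac{N}{8\Delta^2}\,d(i,j)^2.\end{aligned}$$

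Let $j\in\mathcal N$, and let $i$ range over its neighbors. By the definition of $G$, the sum $\sum_ig_{ij}(m_{ik}-m_{jk})$ equals $-Nb_j/\Delta$ if $k=j$, and zero otherwise. Therefore
$$\sum_ig_{ij}(\Theta_i-\Theta_j)\ge-\frac N\Delta b_j\ln(N+1)+\frac N{8\Delta^2}\sum_ig_{ij}\,d(i,j)^2.$$
Multiply by $u_j$ and sum over $j\in\mathcal N$. The left side becomes $\Theta_0-\Theta_x\le0$. Since $\sum_ju_jb_j\le\Delta$, we obtain
$$\sum_{\text{lines }(i,j)}g_{ij}(u_i+u_j)\,d(i,j)^2\le8\Delta^2\ln(N+1).\tag{12}$$

*Step 2: the range of the potential.* If $u_i>u_j>0$, then $(u_i-u_j)/(u_i+u_j)\le\frac12\ln(u_i/u_j)$. On the last line of the path this ratio equals $1$. Let $v$ be the last bus before the slack. Telescoping along the path gives
$$\sum_{I_{ij}>0}I_{ij}\frac{|u_i-u_j|}{u_i+u_j}\le1+\tfrac12\,\mathbb E\ln\frac{u_x}{u_v}.$$

Bus $v$ is last with probability $g_{v0}u_v$, and this distribution has entropy at most $\ln N$. Hence $\mathbb E\ln(1/u_v)\le\ln(N\max g_{ij})$. The number $u_x$ is the effective resistance from $x$ to $0$, so $u_x\le N/\min g_{ij}$. It follows that
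$$\sum_{I_{ij}>0}g_{ij}\frac{(u_i-u_j)^2}{u_i+u_j}\le1+\tfrac12\ln(N^2\chi)\le\ln(3N\chi).\tag{13}$$

*Step 3: conclusion.* By (12), (13) and Cauchy–Schwarz, the expected length satisfies
$$\sum I_{ij}\,d(i,j)\le\sqrt8\,\Delta\ln(3N\chi).$$
Some path is no longer than this. ∎

## Appendix C: Proof of Theorem 1

We use the following result of Demaine and Hajiaghayi [16], which sharpens [15]. For each apex graph, the connected graphs of radius $t$ that exclude it as a minor have treewidth $O(t+1)$.

*Step 1: cells.* Put $\rho=9\delta\ln(3N\chi)$ and $h=\theta/(2+2\lceil\log_2N\rceil)$. Take a shortest-path tree rooted at the slack bus, with line lengths $d$. By Lemma 4, every bus has depth at most $\rho$ in this tree.

Delete the tree edges whose ends have different values of $\lfloor\text{depth}/h\rfloor$, and call the remaining components *cells*. Every bus is within tree distance $h$ of the top of its cell. So $d(i,j)\le2h$ for any two buses in one cell.

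Contracting the cells gives a minor of the network with radius at most $\rho/h$. Its treewidth is therefore at most some $w=O(\rho/h)$.

Remove the slack bus from its cell, and discard that cell if it becomes empty. Choose one representative bus in each cell, and let $\pi(j)$ be the representative of the cell of $j$. Apply Lemma 2 to the graph of cells, and regard each region also as a set of buses. Complete the hierarchy by repeatedly halving each cell. Its depth is $O(\log N)$.

*Step 2: the approximation.* Let $R'$ be a region and $k\notin R'$. The function $j\mapsto G_{jk}$ is harmonic on $R'$ and vanishes at the slack bus. Hence
$$G_{jk}=\sum_i\omega_{R'}(j,i)\,G_{ik}\qquad(j\in R').\tag{14}$$
Here $i$ ranges over the non-slack buses outside $R'$ that are adjacent to it. The weight $\omega_{R'}(j,i)$ is the probability that the random walk with weights $g$, started at $j$, first leaves $R'$ at $i$. These weights are nonnegative, sum to at most one, and do not depend on $k$.

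For buses $j$ and $k$, let $R$ be the smallest region containing both. Define
$$\tilde G_{jk}=\begin{cases}G_{\pi(j)k},&j\text{ lies in a cell of }S_R,\\[2pt]\sum_i\omega_{R'}(j,i)\,G_{\pi(i)k},&j\text{ lies in the child region }R'.\end{cases}\tag{15}$$
Put $T=\tilde G\otimes\hat z$.

*Step 3: the error.* Fix $j$, and let $R_0\supset\dots\supset R_m$ be the regions containing it. Then $m\le\log_2N$. For $l<m$, equations (14) and (15) give
$$\sum_{k\in R_l\setminus R_{l+1}}|G_{jk}-\tilde G_{jk}|\,b_k\le\sum_i\omega_{R_{l+1}}(j,i)\,d(i,\pi(i))\le2h.$$
The buses $k\in R_m$ contribute at most $d(j,\pi(j))\le2h$. The total is at most $2h(m+1)\le\theta$. By the definition of $b$, this proves (6).

*Step 4: the ranks.* A cluster $C\ne\mathcal N$ is either a union of items of some region $R$, or a subset of one cell of $S_R$. In both cases, each child region of $R$ is contained in $C$ or disjoint from it.

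Now let $R_0\supset\dots\supset R_m=R$ be the regions containing $R$. Let $\Pi$ be the set of representatives of the cells in their separators, so that $|\Pi|=O(w\log N)$. Every non-slack bus adjacent to a child region of some $R_l$, and outside that child, lies in one of these cells.

First take a row $j\notin C$. The smallest region containing $j$ and $k$ is the same $R_l$ for all $k\in C$. By (15), the row $\tilde G_{jC}$ is a linear combination of the rows $G_{pC}$ with $p\in\Pi$.

Next take a column $k\notin C$. There are two cases.

- If $k\in R$, the column $\tilde G_{Ck}$ is the image of $(G_{pk})_{p\in\Pi}$ under a linear map that does not depend on $k$.
- If $k\in R_l\setminus R_{l+1}$, it is the image of the $O(w)$ values $G_{pk}$ at the representatives of $\partial R_{l+1}$, under a linear map that depends only on $l$.

So $T_{\mathcal N\setminus C,\,C}$ and $T_{C,\,\mathcal N\setminus C}$ both have rank
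$$O(w\log N)=O\big((\delta/\theta)\log^3(N\chi)\big).$$

Let the rows of $P_C$ be a basis chosen from the rows of the first block. Let the columns of $H_C$ be a basis chosen from the columns of the second. Pad both with zeros.

For a child $A$ of $C$, we have $\mathcal N\setminus C\subseteq\mathcal N\setminus A$, which gives the matrices $E_A$ and $F_A$. The columns of $T_{AB}$ lie in the column space of $H_A$, and its rows lie in the row space of $P_B$, which gives $K_A$. Apart from Lemma 2, every step takes polynomial time. ∎

## Appendix D: Proof of Lemmas 5 and 6

*Lemma 5.* We use the barycentric spanners of Awerbuch and Kleinberg [20]. A compact set spanning a real space of dimension $n$ contains a basis in which all its points have coefficients in $[-2,2]$. Such a basis can be found with $n^{O(1)}$ linear optimizations over the set. In both applications below, $n\le2r$ and one optimization takes $O(r|C|)$ operations.

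First take a spanner of $Q_C$. Round each coefficient of $x$ to the nearest multiple of $\eta_C/n$. The error lies in $\eta_CQ_C$, because $Q_C$ is convex and symmetric. On $2Q_C$ the coefficients lie in $[-4,4]$.

Next take a spanner of the real functionals given by the real and imaginary parts of the entries of $H_Cy$. Round their values to the nearest multiples of $\delta\eta_C/n$, and let $\langle y\rangle_C$ be a fixed vector with these rounded values. Each real or imaginary part of $H_Cy$ changes by at most $\delta\eta_C$. On the stated domain, the values being rounded lie in $[-4\delta,4\delta]$.

In both cases there are at most $(8n/\eta_C+2)^n\le M_C$ grid points. We index the tables by all of them. The rounding rules extend to arguments outside the stated domains, and an argument that rounds outside the grid is discarded.

*Lemma 6.* Fix any labeling, with currents $J\in\mathcal B$. We first show that its messages are accurate.

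Induction up the hierarchy gives
$$x_C=P_C(J_C+e^C),\qquad e_j^C\in\Big(\sum_{C':\,j\in C'\subseteq C}\eta_{C'}\Big)\mathcal B_j.\tag{16}$$
Indeed, by (4) the argument in (8) equals $P_C(J_C+(e^A,e^B))$, which lies in $(1+\beta)Q_C\subseteq2Q_C$. Rounding it adds an element of $\eta_CQ_C$.

For the incoming messages, (4) and (16) give
$$H_A(F_Ay_C+K_Ax_B)=(H_Cy_C)_A+T_{AB}(J_B+e^B).$$
Apply this along the path from the root to $A$. The siblings met on this path partition $\mathcal N\setminus A$. By (7), their errors $e^B$ combine into one vector of $\beta\mathcal B$, which contributes at most $3\delta\beta$. The roundings in (9) contribute at most another $3\delta\beta$. Hence
$$\|H_Ay_A-T_{A,\,\mathcal N\setminus A}\,J_{\mathcal N\setminus A}\|_\infty\le6\delta\beta=\theta.\tag{17}$$
The same bound holds before the last rounding. So, inductively, every argument $y$ in (9) has $\|H_Ay\|_\infty\le3\delta+\theta\le4\delta$, and no labeling is discarded.

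Once $y_C$, $x_A$ and $x_B$ are fixed, the choices inside $A$ and $B$ are independent. By induction, Algorithm 1 therefore finds a cheapest labeling that all buses accept, whenever one exists.

*Safety.* Let $(s,U)$ be accepted by all buses. By (10) and (17), $\|U-\mathbf 1-TJ\|_\infty\le7\theta$. Since $|J|\le3c/2$, inequality (6) gives $\|U-\mathbf 1-ZJ\|_\infty\le8.5\theta$. By (2),
$$\|U-V(s)\|_\infty\le17\theta<\varepsilon/2.$$
The label voltages have margin $\varepsilon/2$, so $s$ is feasible for (3).

*Optimality.* Let $s'$ have margin $\varepsilon$, with voltages $V'$ and currents $J'$. For each device, choose the listed power $s$ from a square containing $s'$. Choose the grid voltage $U$ nearest to $V'$. Then $f(s)\le f(s')$ and $\|U-V'\|_\infty\le\theta$, so $U$ is listed. Moreover,
$$|J-J'|\le\Big(\frac{3\theta}{2\delta}+\frac{9\theta}4\Big)c,\qquad\text{so}\qquad\|Z(J-J')\|_\infty\le2\theta.$$
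It follows that $\|U-\mathbf 1-TJ\|_\infty\le\theta+2\theta+1.5\theta<5\theta$. By (17), all buses accept. The algorithm therefore returns a dispatch of cost at most $f(s')$.

Finally, a cluster enumerates the triples $(y_C,x_A,x_B)$, and a bus has $O((\delta/\varepsilon)^{12})$ labels. This gives the operation counts. ∎

## Appendix E: Proof of Theorem 4

We reduce from planar monotone 3-SAT, which is NP-complete [21]. In this problem the variable–clause incidence graph is planar. Each clause has at most three literals, which are all positive or all negative. Repeat literals so that each of the $m$ clauses has exactly three.

Each variable $x$ gets a *variable bus*, with injection $\mathbf iq_x$ on phase $a$. Here $q_x\in[-\delta,\delta]$, the rating is $\delta$, and the cost is $|s|^2$. All other injections and ratings are zero. Each clause gets a *clause bus*.

*Step 1: ideal voltages.* Suppose phase $a$ of a variable bus sees unit resistance to the slack bus. Solving $V=1+\overline{(\mathbf iq/V)}$ gives
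$$V=1-t-\mathbf iq,\qquad|V|^2=1-t,\qquad t(1-t)=q^2,$$
where $q^2\le t\le1.02q^2$. Impose the upper limit $1-0.4\delta^2$ on this phase.

- If $|q|=\delta$, then $|V|\le1-0.5\delta^2$, so the limit holds with margin $0.1\delta^2$.
- If $|q|\le0.8\delta$, then $|V|\ge1-0.33\delta^2$, so it is violated by at least $0.07\delta^2$.

Suppose also that phase $b$ of each clause bus has voltage
$$V^b=1+\frac{e^{\mathbf i2\pi/3}}6\sum_{x\in\text{clause}}(V_x^a-1).\tag{18}$$
Put $\sigma=\sum_{x\in\text{clause}}q_x$. Then $\operatorname{Re}V^b=1+\sqrt3\sigma/12+\sum_xt_x/12$ and $|V^b-1|\le0.505\delta$. Consequently,
$$0\le|V^b|-1-\frac{\sqrt3}{12}\sigma\le0.4\delta^2\le0.04\delta.$$

Impose $|V^b|\ge1-\delta/4$ for a positive clause, and $|V^b|\le1+\delta/4$ for a negative clause. Set all remaining limits to $1/2$ and $3/2$. Read $q_x>0$ as "true".

- If all $|q_x|=\delta$ and the clause is satisfied, then $\sigma\ge-\delta$ for a positive clause and $\sigma\le\delta$ for a negative one. Its limit holds with margin at least $0.05\delta$.
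- If all $|q_x|>0.8\delta$ and the clause is not satisfied, then $\sigma<-2.4\delta$ or $\sigma>2.4\delta$, respectively. Its limit is violated by at least $0.05\delta$.

Now suppose a network reproduces these ideal voltages within $0.02\delta^2$ for every dispatch. A satisfiable formula then has a dispatch with margin $0.08\delta^2>\delta^2/20$. An unsatisfiable formula has no feasible dispatch. So solving to tolerance $\delta^2/20$ decides satisfiability. It remains to build such networks.

*Step 2: case (a).* Let $z$ be the $3\times3$ matrix with diagonal entries $1$ and off-diagonal entries $1/2$. Join each variable bus to the slack bus with $g=1$. For each occurrence of a variable in a clause, join the two buses with $g=\gamma:=\delta/(900m)$, merging parallel lines. Deleting the slack bus leaves a planar graph, and $\chi\le900m/\delta$.

No current is injected at a clause bus, so its voltage is the average over its three occurrences. Eliminating the clause buses shows that the variable block of $G$ is $(I+\gamma L)^{-1}$, where $L$ is a Laplacian with $\|L\|_\infty\le6m$. This block is nonnegative with row sums one, so Assumption 1 holds. It differs from $I$ by at most $6m\gamma$ in the $\infty$-norm.

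Replacing the block by $I$ yields exactly the ideal voltages. Their residual in (1) is therefore at most $9m\gamma\delta$. By (2), the true voltages are within $18m\gamma\delta=0.02\delta^2$ of them.

*Step 3: case (b).* Draw a grid with one row per variable and one column per clause. Replace each grid point by an entry bus and an exit bus. Join these two by a line with phases $a,b$ and impedance
$$\begin{pmatrix}1/(2m)&\mu\\\mu&m\end{pmatrix},$$
where $6\mu$ is the number of occurrences of the row's variable in the column's clause. Since $\mu\le1/2$, this matrix is positive definite.

Join each entry bus to the exit bus on its left by a phase-$a$ line of resistance $1/(2m)$. Join it to the exit bus below by a phase-$b$ line of resistance $1$. On the left and bottom borders, use the slack bus in place of the missing neighbor, merging parallel lines. The resulting network is planar.

The last exit bus of each row is its variable bus, and the last exit bus of each column is its clause bus. Phase $a$ of each row is a separate path of total resistance one, which carries the current $V_x^a-1$. Phase $b$ of each column is a separate path that carries no current. The voltages induced along it sum to (18) exactly. Finally, the entries of $|Z|c$ are at most $\delta$ on phase $a$ and at most $\delta/2$ on phase $b$, so Assumption 1 holds. ∎
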